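# Boxing the Compass: Near-Shortest Intervals for Nonlinear Spatial Associations with Noisy, Misaligned Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In many spatial studies, exposures are read with error at one set of sites, responses are recorded at another, and the association is wanted at a third. None of these sets is a random sample. The association is then a nonlinear functional of several unknown surfaces, so the optimality theory for linear functionals does not apply. Assuming Lipschitz surfaces and Gaussian noise of known variance, we construct finite-sample confidence intervals for any coefficient defined by smooth estimating equations. On every metric space, for every placement of the sites, and at every true surface, their width is at most a polylogarithmic multiple of the local minimax width plus a Taylor remainder. The remainder vanishes for polynomial functionals, can be given any order that the equations allow, and cannot be removed in general. The proof rests on a reduction of independent interest: up to polylogarithmic factors, Lipschitz regression at an arbitrary design is locally equivalent to a Gaussian sequence model on a box.

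## 1 Introduction

Suppose a health agency wants to know how birth weight varies with several pollutants across a given set of towns. Each pollutant has its own monitoring network, the monitors are noisy, and births are recorded elsewhere. The agency's regression model is only a summary, and it may be nonlinear in its parameters.

We want an interval for such a coefficient that (i) has guaranteed coverage at the sites actually used and (ii) is nearly as short as those sites permit. We first explain why three existing lines of work do not supply one.

**Bias-Aware Linear Methods.** Burt, Berlinghieri, Bates and Broderick [1] assume that the covariates are known exactly at the targets. The least squares coefficient is then linear in the response surface, and they bound the bias of a nearest-neighbor estimate by a Wasserstein distance. For linear functionals, Donoho's theory [2, 3] identifies nearly shortest intervals at every design. But linearity is lost as soon as one covariate is uncertain or the link function is nonlinear. The extension of [1] to generalized linear models [4] keeps exact covariates, and its coverage guarantee is asymptotic.

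**Measurement-Error Corrections.** Methods for spatial misalignment correct for exposure error using an exposure model, a bootstrap, or neighboring readings [5–8]. Their justification is model-based or asymptotic. They do not guarantee coverage at an arbitrary fixed network.

**Nonlinear Functional Estimation.** Optimal rates for smooth functionals are well understood in white noise and under independent sampling [9–13]. These rates do not say what a particular network, with its clusters and gaps, can achieve. Juditsky and Nemirovski [14] handle arbitrary designs for quadratic forms, and they assess the optimality of those estimates numerically.

**Our Contribution.** We give an interval that meets both goals for every smooth association, with any fixed number of noisy, misaligned variables (Theorems 6 and 7). We require no overlap, no infill, and no bound on dimension. To our knowledge, this is the first design-by-design optimality theorem for general smooth coefficients of Lipschitz surfaces. We obtain it by showing that every design can be replaced by a box of independently observed coordinates (Theorem 5). We then solve the resulting problem at every polynomial degree.

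## 2 Problem Setup

We describe the data, then the estimand, and then the benchmark for width.

**Data.** Let $(\mathcal S,d)$ be a metric space. There are $K$ unknown real surfaces $z=(z_1,\dots,z_K)$: the mean response and each covariate that is not known exactly. Source observation $n\le N$ measures surface $k(n)$ at location $S_n$, and every surface is measured at least once. The targets are $S^\star_1,\dots,S^\star_M$. All locations are fixed, and $V$ denotes the set of source and target locations.

**Assumption 1.** $Y_n=z_{k(n)}(S_n)+\sigma_n\epsilon_n$, where the $\epsilon_n$ are independent standard normal and the $\sigma_n>0$ are known.

**Assumption 2.** Each $z_k$ is $L_k$-Lipschitz for a known $L_k>0$.

We choose units so that every $L_k=1$. Let $m_0$ and $m_1$ be the smallest and largest of the noise levels $\sigma_n$ and the nonzero distances in $V$. Our logarithmic factors are powers of
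$$\ell=\log_2\big(4(N+M)\,m_1/m_0\big).$$

**Our Estimand.** As in [1], we summarize the association over the target locations, without assuming that the summary model is correct. Fix an integer $p\ge1$.

**Assumption 3.** On an open set $\mathcal O$ of target values containing the truth, a continuous map $z\mapsto\vartheta(z)\in\mathbb R^P$ solves
$$\frac1M\sum_{m=1}^M\psi_m\big(z(S_m^\star),\vartheta\big)=0.\tag{1}$$
Near each solution, the known functions $\psi_m$ are $p+1$ times continuously differentiable, and the $P\times P$ Jacobian of (1) in $\vartheta$ is invertible.

The estimand $\theta(z)$ is one coordinate of $\vartheta(z)$. Known covariates enter through the dependence of $\psi_m$ on $m$. Least squares and generalized linear coefficients have this form. So do covariances, correlations and instrumental-variable ratios, after stacking equations.

**A Local Benchmark.** Let $\nu_k(A)=\sum_{n:k(n)=k,\,S_n\in A}\sigma_n^{-2}$, and let $B(s,r)$ be a closed ball. The best bias-plus-noise bound for a local average at $s$ is
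$$h_k(s)=\min_{r\ge0}\big\{r+\nu_k(B(s,r))^{-1/2}\big\}.$$
Since $B(s,r)\subset B(s',r+d(s,s'))$, each $h_k$ is 1-Lipschitz. On $V$ we also have $m_0/\sqrt N\le h_k\le 2m_1$. Define
$$\mathcal U=\{u:V\to\mathbb R^K:\ \text{each }u_k\text{ is 1-Lipschitz and }|u_k|\le h_k\}.$$

**Definition 4 (Local Minimax Width).** Fix $\alpha\in(0,1/4]$ and $\eta\in(0,1]$. Consider all intervals, possibly randomized, with coverage at least $1-\alpha$ on $(z+\eta\,\mathcal U)\cap\mathcal O$. Let $W^*(z)$ be the infimum of their worst-case expected widths on that set.

These competitors may be tailored to $z$. If $z$ is $(1-\eta)$-Lipschitz, the neighborhood lies within the model, so every valid interval has worst-case expected width at least $W^*(z)$ on it.

Throughout, $C$ and $c$ denote positive constants that depend only on $p,K,P,\alpha,\eta$.

## 3 Box-Driven Inference

We first state the reduction to a box. We then build a point estimate and an interval, and we end with the choice of $p$.

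**Every Design Is a Box.** By *data with mean $u$* we mean observations as in Assumption 1 with $z=u$. The next theorem supplies $p$ coordinate systems. They use interleaved length scales, which matters for the lower bound.

**Theorem 5.** There is $\kappa\le C\ell^{p+3}$ with the following property. For each $i\le p$, one can compute in polynomial time a set $E_i$ of at most $C\ell^2|V|$ *atoms*. Each atom $e$ has a function $\phi_e:V\to\mathbb R^K$, a linear functional $x_e(\cdot)$, and a precision $\tau^\circ_e\in[0,\kappa^2]$. With sums over $E_i$:

(a) If $u\in\mathcal U$, then $u=\sum_e x_e(u)\phi_e$ and $|x_e(u)|\le1$ for all $e$.

(b) If $|x_e|\le1$ for all $e$, then $\sum_e x_e\phi_e\in\kappa\,\mathcal U$.

(c) From data with mean $u$, one can simulate independent $\mathcal N(x_e(u),\kappa^2/\tau^\circ_e)$ variables for all atoms with $\tau^\circ_e>0$.

(d) From independent $\mathcal N(x_e,1/(\kappa^2\tau^\circ_e))$ variables for those atoms, one can simulate data with mean $\sum_e x_e\phi_e$.

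See Appendix C.1 for the proof. The simulations are exact, so they transfer upper and lower bounds for any estimand and any loss.

**Point Estimation.** By adding auxiliary noise, we split the data into $p+1$ independent copies. The first gives a pilot $\hat z$ (Appendix B) such that, with probability at least $1-\alpha/2$,
$$z-\hat z\in\rho\,\mathcal U,\qquad \rho=2\sqrt{2(p+1)\log(4K|V|/\alpha)}.\tag{2}$$
Write $u=(z-\hat z)/\rho$. We apply Theorem 5(c) to the $i$th remaining copy to obtain estimates $\hat x_e$ of $x_e(u)$ for $e\in E_i$. We set $\hat x_e=0$ when $\tau_e^\circ<1/|E_i|$, and we put $\tau_e=\max(\tau^\circ_e,1/|E_i|)$.

For $q\le p$ and $\mathbf e=(e_1,\dots,e_q)\in E_1\times\dots\times E_q$, define
$$b^q_{\mathbf e}=\frac{\rho^q}{q!}\,D^q\theta(\hat z)[\phi_{e_1},\dots,\phi_{e_q}].$$
On the event (2), the $q$th Taylor term of $\theta(z)$ about $\hat z$ equals $\sum_{\mathbf e}b^q_{\mathbf e}\prod_i x_{e_i}(u)$. Estimating every product would be too noisy, so we shrink the coefficients.

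For a tensor $a$ and a nonempty set of slots $I\subset\{1,\dots,q\}$, let
$$\|a\|_1=\sum_{\mathbf e}|a_{\mathbf e}|,\qquad 
\|a\|_I^2=\sum_{v\in\prod_{i\in I}E_i}\frac{\big(\sum_{\mathbf e:\,\mathbf e_I=v}|a_{\mathbf e}|\big)^2}{\prod_{i\in I}\tau_{v_i}}.$$
The first norm controls bias. The second controls the noise arising jointly from the slots in $I$. Let $a^q$ attain
$$\lambda_q=\min_a\Big\{\|b^q-a\|_1+\sum_{I\ne\emptyset}\|a\|_I\Big\},\tag{3}$$
and set
$$\hat\theta=\theta(\hat z)+\sum_{q=1}^p\sum_{\mathbf e}a^q_{\mathbf e}\prod_{i=1}^q\hat x_{e_i},\qquad \lambda=\sum_{q=1}^p\lambda_q .$$

**Confidence Intervals.** Let $\Theta$ be the degree-$p$ Taylor polynomial of $\theta$ at $\hat z$. Let $\hat\varepsilon$, a function of $\hat z$, be any upper bound for $|\theta-\Theta|$ on $\hat z+2\rho\,\mathcal U$. If that set leaves $\mathcal O$, we take $\hat\varepsilon=\infty$ and report $\mathbb R$. Otherwise we report
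$$\mathcal I=\hat\theta\pm\Big(\hat\varepsilon+\lambda+\kappa^p\lambda\sqrt{2/\alpha}\Big).$$

**Theorem 6.** Under Assumptions 1–3, $\theta(z)\in\mathcal I$ with probability at least $1-\alpha$.

Our main result says that this interval is nearly as short as any other.

**Theorem 7.** Under Assumptions 1–3, on the event (2), and hence with probability at least $1-\alpha/2$,
$$|\mathcal I|\le C\,\ell^{\,2p^2+12p}\,\big(W^*(z)+\hat\varepsilon\big).$$

The proofs are in Appendices C.2–C.5. The difficulty is that (3) discards the signs of the Taylor coefficients, which for a general tensor can cost a power of $N$. Here we show that the tensor splits into pieces built from direct sums and products of bounded rank. On each piece, we arrange random signs so that they are hard to detect while their products shift the estimand coherently.

**Choice of the Order $p$.** If $\theta$ is a polynomial of degree at most $p$, we can take $\hat\varepsilon=0$. In general, suppose that $\hat z+2\rho\,\mathcal U\subset\mathcal O$. Suppose also that, along the solutions on this set, the inverse Jacobian and the derivatives of $\psi_m$ of orders $1,\dots,p+1$ are bounded by $C_0$. Then Lemma 9 lets us take
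$$\hat\varepsilon=C_1\rho^{p+1}\,\frac1M\sum_m\|h(S_m^\star)\|^{p+1},\tag{4}$$
where $C_1$ depends only on $C_0,p,K,P$. Up to logarithms, this term is unavoidable at every design.

**Proposition 8.** Let $K=1$. For every design and every $z$, there are functions $f_m$ with $|f_m^{(p+1)}|\le1$ such that the estimand $\theta(z')=M^{-1}\sum_m f_m(z'(S^\star_m))$ has
$$W^*(z)\ge c\,\ell^{-2p-4}\,\frac1M\sum_m h(S_m^\star)^{p+1}.$$

See Appendix C.6 for the proof.

## 4 Examples

**The Sign of an Association.** The target covariance between a misaligned exposure and a response is a polynomial of degree two. With $p=2$ there is no remainder, and Theorem 7 needs no condition on the strength of either signal.

**Regression on Several Noisy Exposures.** Write $z=(x,y)$ and take $\psi_m=x\,(y-g(x^\top\vartheta))$ for an infinitely differentiable inverse link $g$. Suppose the bounds preceding (4) hold, $\ell=O(\log N)$, and $\|h\|\le N^{-\gamma}$ at the targets for some $\gamma>0$. A large enough fixed $p$ then pushes the remainder below any prescribed power of $N$. Theorem 7 applies to each coefficient separately, even if the others are much harder to estimate.

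**Every Order Can Matter.** Take $M$ targets at mutual distance 1. Measure each of $K\ge2$ surfaces once at each target, with noise level $\sigma\in[1,M^{1/(2K)}]$. Let $\theta=M^{-1}\sum_m\prod_k z_k(S_m^\star)$.

Every linearization of $\theta$ on $\eta\,\mathcal U$ can be estimated with error $O(\sigma/\sqrt M)$. Yet $W^*(0)\ge c\,\sigma^K/\sqrt M$ (Appendix C.6). So applying the linear theory to an influence function can understate the necessary width by a power of $M$.

## 5 Discussion

Up to logarithms and a Taylor remainder, the convex program (3) determines how precisely a given collection of networks can measure a smooth association.

Like the finite-sample theorem of [1], our results need known Lipschitz constants and Gaussian noise of known variance. Our interval uses auxiliary randomization, and its logarithmic factors are large. We make no claim about its practical width without further tuning. Whether these factors can be replaced by a constant in the plane remains open.

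## Appendix A. Extended Related Work

**Optimality Beyond Linear Functionals.** Moduli of continuity characterize the risk for diagonal quadratic functionals on suitable orthosymmetric sets [15] and for separable functionals in product models [16]. Our constraints couple all sites, and our estimands are not separable.

**Equivalence of Experiments.** Brown and Low [17] prove asymptotic equivalence with white noise for regular designs. Theorem 5 gives up logarithmic factors in exchange for finite samples and arbitrary designs.

**Borrowed Tools.** Sample splitting with Taylor correction around a pilot follows [9], and truncating multiscale products follows [10, 11]. The ball-growing cover is from [18, 19]. Related multiscale decompositions appear in Lipschitz extension [20] and in embeddings of the Wasserstein distance [21]. Our rules for hiding signs use the $\chi^2$-information calculus found in [22]. The quantity $\omega$ below is a Peetre $K$-functional, and its dyadic splitting is standard [23]. Proposition 8 uses moment matching as in [12].

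## Appendix B. Implementation Details

**Splitting.** Let $G_1,\dots,G_k$ be independent standard normal variables with average $\bar G$. If $Y\sim\mathcal N(\mu,\sigma^2)$, then the variables $Y+\sigma\sqrt k\,(G_j-\bar G)$ are independent $\mathcal N(\mu,k\sigma^2)$. We apply this to each observation with $k=p+1$.

**The Pilot.** Let $\bar Y_k(s)$ be the precision-weighted average of the first copy over a ball attaining $h_k(s)$. By a Gaussian union bound, with probability at least $1-\alpha/2$ we have $|\bar Y_k-z_k|\le\rho h_k/2$ on $V$ for all $k$. Set
$$\hat z_k(s)=\min_{s'\in V}\{\bar Y_k(s')+\rho h_k(s')/2+d(s,s')\}.$$
This function is 1-Lipschitz, and on that event $z_k\le\hat z_k\le z_k+\rho h_k$. Since $\rho\ge2$, we obtain (2).

**The Remaining Copies.** We subtract $\hat z$ and divide by $\rho$. Since $\rho\ge\sqrt{p+1}$, adding independent noise then gives data with mean $u$. Problem (3) is a second-order cone program of polynomial size for fixed $p$.

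## Appendix C. Proofs

### C.1 Proof of Theorem 5

**Step 1: A Cover at Scale $\delta$.** We partition $V$ into *cores* in rounds. At the start of a round, all uncovered points are available. Pick an available point $s$. Take the least $j\ge0$ such that $B(s,(j+1)\delta)$ holds at most twice as many available points as $B(s,j\delta)$. Then $j\le\log_2|V|$.

The available points of the smaller ball form a core, and those of the larger ball become unavailable. Repeat until none are available. Each round covers at least half of the uncovered points, so there are at most $\ell$ rounds. We call a core's round its *color*. Cores of one color are more than $\delta$ apart.

For each core define the bump $\beta_A(s)=(1-4d(s,\text{core})/\delta)_+$ and the *cluster* $A=\{s\in V:\beta_A(s)>0\}$. Clusters have diameter at most $r=3\ell\delta$, and clusters of one color are more than $\delta/2$ apart.

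Put $w_A=\beta_A/\sum_{A'}\beta_{A'}$. The denominator is at least 1, and at most $2\ell$ bumps are nonzero at $s$ or $s'$. Hence
$$\sum_A|w_A(s)-w_A(s')|\le2\sum_A|\beta_A(s)-\beta_A(s')|\le16\ell\,d(s,s')/\delta.\tag{5}$$

**Step 2: The Atoms.** For $E_i$, use the scales $\delta=(8\ell)^j$ with $j\equiv i\pmod p$. Consecutive scales have ratio $\Gamma=(8\ell)^p$. Start at the largest scale with $2r<m_0/\sqrt N$ and stop at the smallest with $r\ge m_1$. This takes at most $\ell$ steps.

We treat each surface separately and drop $k$. Call a cluster *active* if $h>2r$ throughout it. For an active cluster $A$, let $u_A$ be the $\nu$-average of $u$ over $A$, or the value of $u$ at a fixed point of $A$ if $\nu(A)=0$. For an inactive cluster, let $u_A=0$. In both cases,
$$|u(s)-u_A|\le3r\qquad(s\in A,\ u\in\mathcal U).$$
At the bottom scale all clusters are active singletons. At the top scale all are inactive.

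An atom is a pair $e=(A,A')$ of intersecting clusters, where $A$ is active at scale $\delta$ and $A'$ is at scale $\Gamma\delta$. With $r=3\ell\delta$, define
$$\phi_e=4\Gamma r\,w_Aw_{A'},\qquad x_e(u)=\frac{u_A-u_{A'}}{4\Gamma r},\qquad \tau^\circ_e=(4\Gamma r)^2\,\nu(A\cap A').$$
For $s\in A$, we have $2r<h(s)\le r+\nu(A)^{-1/2}$, so $\tau_e^\circ\le16\Gamma^2$. Since $r<\Gamma\delta/2$, the cluster $A$ meets at most one $A'$ of each color. This gives the bound on $|E_i|$. Take $\kappa=384\,\Gamma\ell^3$.

**Step 3: Parts (a) and (b).** The difference between $\sum_Au_Aw_A$ at consecutive scales is $\sum_{A,A'}(u_A-u_{A'})w_Aw_{A'}$. If $A$ is inactive and meets $A'$, then $A'$ is inactive too, so that pair contributes zero. Summing over steps gives $u=\sum_ex_e(u)\phi_e$. Also $|u_A-u_{A'}|\le3r+3\Gamma r\le4\Gamma r$. This proves (a).

Now let $|x_e|\le1$. Each step contributes at most $2\Gamma h$ in absolute value to $\sum_ex_e\phi_e$, because $h>2r$ on its supports. By (5), it contributes at most $4\Gamma r\cdot32\ell/\delta=384\Gamma\ell^2$ to the Lipschitz constant. This proves (b).

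**Step 4: Parts (c) and (d).** For atoms with $\tau^\circ_e>0$, estimate each active $u_A$ by the weighted data average $\hat u_A$, and each inactive one by 0. Write $\nu_e=\nu(A\cap A')$.

Fix one step and real numbers $c_e$. Averages over clusters of one color are independent, and $\sum_{A'}\nu(A\cap A')\le\ell\,\nu(A)$. By Cauchy–Schwarz,
$$\operatorname{Var}\sum_{e=(A,A')}c_e\hat u_A\le\ell\sum_A\frac{(\sum_{A'}c_{(A,A')})^2}{\nu(A)}\le\ell^2\sum_e\frac{c_e^2}{\nu_e}.$$
The same bound holds with $\hat u_{A'}$ in place of $\hat u_A$. Summing over steps, the unbiased Gaussian estimate of $(x_e(u))_e$ has covariance at most $4\ell^3\operatorname{diag}(1/\tau_e^\circ)$ in the positive semidefinite order. Adding independent Gaussian noise gives (c).

At most $\ell^3$ atoms are nonzero at any site. Therefore
$$\sum_n\sigma_n^{-2}\Big(\sum_ex_e\phi_e(S_n)\Big)^2\le\ell^3\sum_e\tau_e^\circ x_e^2\le\kappa^2\sum_e\tau_e^\circ x_e^2.\tag{6}$$
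Atoms with $\tau^\circ_e=0$ vanish at the source sites. Substitute the variables in (d) for the other $x_e$ in $\sum_ex_e\phi_e(S_n)$. By (6), the resulting noise has covariance at most $\operatorname{diag}(\sigma_n^2)$. Adding independent noise gives (d). ∎

For later use, group the atoms of $E_i$ by surface, scale and pair of colors. This gives at most $K\ell^3$ *classes*. Within a class of scale $\delta$, distinct atoms have distinct clusters $A$. So their supports have diameter at most $3\ell\delta$ and are more than $\delta/2$ apart.

### C.2 Proof of Theorem 6

Condition on a pilot that satisfies (2) and has $\hat\varepsilon<\infty$. Setting $\hat x_e=0$ deletes the entries of $a^q$ that involve $e$. The affected atoms in slot $i$ have $\sum\tau_e\le1$. By Cauchy–Schwarz, the entries deleted because of that slot have total absolute value at most $\|a^q\|_{\{i\}}$. So the estimate of the $q$th Taylor term has bias at most $\lambda_q$.

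Expand each remaining product into means and noises. Distinct products of noises are orthogonal, and $|x_e(u)|\le1$. The variance is therefore at most
$$\sum_{I\ne\emptyset}\kappa^{2|I|}\|a^q\|_I^2\le\kappa^{2p}\lambda_q^2.$$
Thus $\hat\theta$ has bias at most $\hat\varepsilon+\lambda$ and standard deviation at most $\kappa^p\lambda$. Chebyshev's inequality bounds the conditional miscoverage by $\alpha/2$, and (2) fails with probability at most $\alpha/2$. ∎

### C.3 Derivatives of the Estimand

Call a multilinear form *local* if it equals $\sum_mc_m[u^1(S_m^\star),\dots,u^j(S_m^\star)]$ for some multilinear forms $c_m$ on $\mathbb R^K$.

**Lemma 9.** For $q\le p+1$, $D^q\theta(z)[u^1,\dots,u^q]$ is a sum of at most $R=R(p,P)$ terms. Each term is a product of local forms over the blocks of a partition of $\{1,\dots,q\}$. Under the bounds preceding (4),
$$|D^q\theta[u,\dots,u]|\le C_2\,M^{-1}\sum_m\|u(S^\star_m)\|^q,$$
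where $C_2$ depends only on $C_0,p,K,P$.

*Proof.* By the implicit function theorem, $\vartheta$ is $p+1$ times continuously differentiable. Differentiate (1) in the directions $u^1,\dots,u^q$. One term is the Jacobian applied to $D^q\vartheta$. In coordinates, every other term is a local form in some of the directions (or a constant), multiplied by lower derivatives of $\vartheta$ in disjoint groups of the remaining directions.

Inverting the Jacobian gives the first claim by induction. The second follows by the same induction, since Hölder's inequality bounds a product of empirical moments of total order $q$ by the $q$th moment. ∎

Taylor's theorem now gives (4).

### C.4 A Lower Bound on the Box

In the *box model*, $x\in[-1,1]^{E_1\sqcup\dots\sqcup E_q}$ is unknown, and we observe independent $\mathcal N(x_e,1/\tau_e)$ variables. For a tensor $b$, let $F_b(x)=\sum_{\mathbf e}b_{\mathbf e}\prod_ix_{e_i}$. Let $\operatorname{Risk}(b)$ be the minimax mean absolute error for estimating $F_b(x)$, with randomized estimators allowed.

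**Proposition 10.** $\lambda_q\le C\ell^{4q}\operatorname{Risk}(b^q)$.

*Proof.* Write $b=b^q$ and define
$$\omega_I(t,b)=\min_a\{\|b-a\|_1+t\|a\|_I\}.$$
For $t>0$ this is a norm in $b$, and it is monotone in the absolute values of the entries. It is nondecreasing in $t$, while $\omega_I(t,b)/t$ is nonincreasing. Since $1/|E_i|\le\tau_e\le\kappa^2$, there is an integer $j_0\le C\ell$ such that
$$2^{-j_0}\|\cdot\|_1\le\|\cdot\|_I\le2^{j_0}\|\cdot\|_1.\tag{7}$$

**Step 1: One Set $I$ and One Class per Slot.** The minimizer for each $\omega_I(1,b)$ can be chosen entrywise between 0 and $b$. Taking the entry of smallest magnitude among these minimizers shows that $\lambda_q\le\sum_I\omega_I(1,b)$.

There are at most $(K\ell^3)^q$ ways to choose one class in each slot. By the triangle inequality, it suffices to fix $I$ and the classes, and to bound $\omega_I(1,\cdot)$ of the restricted tensor by $C\ell^{q}\operatorname{Risk}(b)$.

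The chosen scales are distinct powers of $8\ell$, because their exponents differ modulo $p$. Relabel the slots so that $\delta_i\ge8\ell\,\delta_{i+1}$.

**Step 2: A Tree.** Let $\mathcal P_{q+1}$ be the partition of $V$ into singletons. We construct coarser partitions $\mathcal P_q,\dots,\mathcal P_1$ in turn, such that the cells of $\mathcal P_i$ have diameter at most $4\ell\delta_i$.

The cells of $\mathcal P_{i+1}$ have diameter at most $\delta_i/2$, so each meets at most one support from class $i$. For each such support, merge the cells that meet it. The merged cell has diameter at most $3\ell\delta_i+\delta_i$, as required.

The cells of $\mathcal P_1,\dots,\mathcal P_q$ form a tree below a root $V$ of depth 0. The atoms in slot $i$ are distinct nodes at depth $i$. We count a node as its own ancestor.

The *shape* of a tuple $\mathbf e$ is the array $(g_{ij})_{i\neq j}$, where $g_{ij}$ is the depth of the last common ancestor of $e_i$ and $e_j$. It satisfies $g_{ik}\ge\min(g_{ij},g_{jk})$. There are at most $C$ shapes, so we may fix one.

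A local form in some of the atoms vanishes unless their supports share a point. In that case they are all ancestors of the deepest one, which therefore determines them. Whether this ancestry holds depends only on the shape. By Lemma 9, on tuples of our shape, $b$ agrees with a sum of at most $R$ rank-one tensors.

**Step 3: Isolating the Shape.** For each pair $i<j$ with $g_{ij}<i$, split the nodes at depth $g_{ij}+1$ into two groups by independent fair coins. Retain only the slot-$i$ atoms below the first group and the slot-$j$ atoms below the second. Let $E_i'$ be the slot-$i$ atoms that survive all these restrictions, and put
$$\Omega=\Big\{\mathbf e\in\prod_iE'_i:\ e_i,e_j\text{ share an ancestor at depth }g_{ij}\text{ for all }i\ne j\Big\}.\tag{8}$$
Every tuple in $\Omega$ has exactly our shape, and each tuple of our shape lies in $\Omega$ with probability at least $4^{-q^2}$. By convexity and monotonicity, for some outcome of the coins $b1_\Omega$ retains at least a $4^{-q^2}$ fraction of the norm. Fix that outcome.

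Next, give each pair $i<j$ and each node at depth $g_{ij}$ an independent random sign. Multiply the slot-$i$ and slot-$j$ coordinates below that node by the sign, and set all coordinates outside the $E_i'$ to zero. The average of $F_b$ over these transformations is $F_{b1_\Omega}$.

Data for each transformed $x$ can be simulated from the original data. Averaging the resulting estimates and applying Jensen's inequality gives
$$\operatorname{Risk}(b1_\Omega)\le\operatorname{Risk}(b).\tag{9}$$

**Step 4: Hidden Tensors.** Call a tensor $y$ on $\Omega$ *$t$-hidden* if there is a joint law for a uniform sign $\xi$ and a point $x$ in the box such that
$$\prod_ix_{e_i}=\xi\,y_{\mathbf e}\ \text{ almost surely for all }\mathbf e\in\Omega,\qquad \mathcal D:=\mathbb E\,\mu^2\le t^2,$$
where $\mu=\mathbb E[\xi\mid\text{data}]$. The set of such $y$ is symmetric and contains 0, and always $\mathcal D\le1$.

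Let $G(t,b)$ be the supremum of $\langle b,y\rangle$ over $t$-hidden $y$. The Bayes absolute error for estimating $\xi\langle b,y\rangle$ is $|\langle b,y\rangle|\,(1-\mathbb E|\mu|)$. Hence
$$\operatorname{Risk}(b1_\Omega)\ge\tfrac12\,G(\tfrac12,b1_\Omega).\tag{10}$$

The Hellinger affinity between the data laws given $\xi=\pm1$ equals $\mathbb E\sqrt{1-\mu^2}$. It therefore lies between $1-\mathcal D$ and $\sqrt{1-\mathcal D}$. We use three rules.

- *One atom.* Any $y\in[-1,1]$ is $|y|\sqrt{\tau_e}$-hidden, since the affinity for $x_e=\xi y$ is $\exp(-\tau_ey^2/2)$.
- *Direct sums.* Suppose tensors $y_o$ on disjoint sets of atoms are $t_o$-hidden. Then their direct sum is $(2\sum_ot_o^2)^{1/2}$-hidden. Draw the parts independently given $\xi$. Affinities multiply, so $1-\mathcal D\ge\prod_o(1-\mathcal D_o)^2\ge1-2\sum_o\mathcal D_o$.
- *Products.* Suppose $y'$ and $y''$ use disjoint slots and are $t'$- and $t''$-hidden. Then $y'\otimes y''$ is $t't''$-hidden. Draw the two systems independently and set $\xi=\xi'\xi''$, so that $\mu=\mu'\mu''$.

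**Step 5: Induction on the Slots.** Let $Q$ be a nonempty set of slots. Let $\Omega$ have the form (8) on these slots, for arbitrary subsets $E_i'$ of the classes. In this step, $b$ denotes any sum of at most $R$ rank-one tensors, restricted to $\Omega$. We claim that
$$\omega_I(t,b)\le C\ell^{|Q|-1}G(t,b)\qquad\text{for all }t>0\text{ and all nonempty }I\subset Q.\tag{11}$$
Taking $t$ large and using (7) and $\mathcal D\le1$, the claim also gives
$$\|b\|_1\le C\ell^{|Q|-1}G(1,b).\tag{12}$$

*Direct sums cost a factor $\sqrt2$.* Suppose $b=\bigoplus_ob_o$ with no shared atoms. For tensors $a$ supported on these blocks, $\|a\|_I^2=\sum_o\|a_o\|_I^2$. The minimax theorem therefore gives
$$\omega_I(t,b)=\max_{t_o\ge0,\ \sum t_o^2\le t^2}\ \sum_o\omega_I(t_o,b_o).$$
Now apply the direct-sum rule and the bound $\omega_I(\sqrt2t,b)\le\sqrt2\,\omega_I(t,b)$.

*One slot.* Here $b$ is a direct sum of single atoms. For one atom, $\omega_I(t,b)=|b|\min(1,t/\sqrt{\tau_e})\le G(t,b)$. This proves (11) for $|Q|=1$.

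*Several slots.* Let $g=\min_{i\ne j\in Q}g_{ij}$. Then $\Omega$ is a direct sum over the nodes at depth $g$, so it suffices to treat the part below one node.

The relation "$i=j$ or $g_{ij}>g$" is an equivalence relation on $Q$ with at least two classes. Let $Q'$ be one class and $Q''$ its complement. The constraints between $Q'$ and $Q''$ hold automatically below our node. So this part of $\Omega$ is a product $\Omega'\times\Omega''$ of sets of the form (8).

On this product, $b\in\mathcal B'\otimes\mathcal B''$, where each space is spanned by at most $R$ restricted rank-one tensors. By induction, (11) and (12) hold throughout $\mathcal B'$ and $\mathcal B''$, with factors that we call $C'$ and $C''$. Put $I'=I\cap Q'$ and $I''=I\cap Q''$.

Suppose first that $I'$ and $I''$ are both nonempty. For each integer $j$, equip the two spaces with the norms
$$n'_j=\omega_{I'}(2^j,\cdot),\qquad n_j''=\omega_{I''}(t2^{-j},\cdot).$$
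Choose Auerbach bases for them, that is, bases of unit vectors whose coordinate functionals have norm one.

By (11) and Hahn–Banach, each coordinate functional on $\mathcal B'$ lies in $C'$ times the closed convex hull of the $2^j$-hidden tensors. The analogous statement holds on $\mathcal B''$ with $t2^{-j}$. The product rule then shows that, for every $j$,
$$b\text{ has at most }R^2\text{ coefficients in the product basis, each bounded by }C'C''G(t,b).\tag{13}$$

Define a linear map $T_j$ on $\mathcal B'$ by sending each basis vector to its minimizer $a$ in the definition of $n_j'$. Then
$$\|b'-T_jb'\|_1+2^j\|T_jb'\|_{I'}\le R\,n'_j(b')\qquad(b'\in\mathcal B').$$
By (7), we may take $T_{-j_0}=\mathrm{id}$ and $T_{j_0}=0$. So the maps $U_j=T_j-T_{j+1}$, for $-j_0\le j<j_0$, sum to the identity.

Since $n'_{j+1}\le2n'_j$, both $\|U_jb'\|_1$ and $2^j\|U_jb'\|_{I'}$ are at most $3R\,n_j'(b')$. The norms $\|\cdot\|_1$ and $\|\cdot\|_I$ factor over tensor products. Hence
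$$\omega_I(t,U_jb'\otimes b'')\le\min_a\big\{\|U_jb'\|_1\|b''-a\|_1+t\|U_jb'\|_{I'}\|a\|_{I''}\big\}\le3R\,n'_j(b')\,n''_j(b'').$$
Write $b=\sum_j(U_j\otimes\mathrm{id})b$, and expand the $j$th summand in the $j$th product basis. By (13),
$$\omega_I(t,b)\le6j_0R^3C'C''\,G(t,b).$$

If instead $I''$ is empty, use the norms $\omega_{I'}(t,\cdot)$ and $\|\cdot\|_1$. Then (13) follows from (11) and (12), with hiding levels $t$ and 1. Since $\omega_I(t,b'\otimes b'')\le\omega_{I'}(t,b')\|b''\|_1$, the same bound holds. The case of empty $I'$ is symmetric.

Finally, $j_0C'C''\le C\ell^{|Q|-1}$, which proves (11).

**Step 6: Conclusion.** Return to $b=b^q$ and the set $\Omega$ of Step 3. By (11), (10) and (9),
$$\omega_I(1,b1_\Omega)\le2\,\omega_I(\tfrac12,b1_\Omega)\le C\ell^{q-1}\operatorname{Risk}(b).$$
Steps 1–3 now give the proposition. ∎

### C.5 Proof of Theorem 7

Fix a pilot that satisfies (2). We may assume that $\hat\varepsilon$ and $W^*(z)$ are finite. From here on, $z$ and $\hat z$ are fixed and known. Note that $z+\eta\,\mathcal U\subset\hat z+2\rho\,\mathcal U$.

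Take $W>W^*(z)$ and an interval as in Definition 4 with expected width at most $W$. We turn it into an estimator for the box model.

**Step 1: From an Interval to an Estimator.** By Markov's inequality, the midpoint is within $4W$ of $\theta$ with probability at least $5/8$. Given $k$ independent data sets, Hoeffding's inequality shows that the median of the midpoints is this accurate except with probability $e^{-k/32}$.

Clip the median to the range of $\Theta$ on $z+\eta\,\mathcal U$. By Theorem 5(a), (3) and (7), this range has length at most $2\sum_q2^q\|b^q\|_1\le2^{C\ell}\lambda$. So we can estimate $\Theta$ on $z+\eta\,\mathcal U$ with mean absolute error at most
$$\Delta=4W+\hat\varepsilon+2^{C\ell}e^{-k/32}\lambda.$$

**Step 2: Simulation.** In the box model, put $u^i=\sum_{e\in E_i}x_e\phi_e$. Let $t_*=\eta/((p+1)\rho\kappa\sqrt k)$. For $\mathbf t\in[-t_*,t_*]^{q+1}$, Theorem 5(b) and (2) give
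$$z_{\mathbf t}=z+t_0(\hat z-z)+\sum_{i=1}^qt_iu^i\in z+\eta\,\mathcal U.$$

Split the box data into $k$ independent copies. Substitute each copy for $x$ in $z_{\mathbf t}$, and evaluate at the source sites. By (6) and $\tau_e\ge\tau_e^\circ$, the noise covariance is at most
$$q\,t_*^2\,k\,\kappa^2\operatorname{diag}(\sigma_n^2)\preceq\operatorname{diag}(\sigma_n^2).$$
After adding independent noise, we have $k$ independent data sets with mean $z_{\mathbf t}$. So $\Theta(z_{\mathbf t})$ can be estimated from the box data with error at most $\Delta$.

**Step 3: Extracting the Tensor.** The map $\mathbf t\mapsto\Theta(z_{\mathbf t})$ is a polynomial of total degree at most $p$. Its derivative $\partial_{t_1}\cdots\partial_{t_q}$ at $(1,0,\dots,0)$ equals $q!\,\rho^{-q}F_{b^q}(x)$.

By interpolation on an equally spaced grid with $p+1$ points per axis in $[-t_*,t_*]^{q+1}$, this derivative is a fixed linear combination of grid values. The coefficients can be chosen with total absolute value at most $Ct_*^{-p}$. Thus
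$$\operatorname{Risk}(b^q)\le C(\rho^2\kappa\sqrt k)^p\,\Delta.$$

Since $\rho^2\le C\ell$, Proposition 10 gives
$$\lambda\le C\ell^{p^2+8p}k^{p/2}\big(W+\hat\varepsilon+2^{C\ell}e^{-k/32}\lambda\big).$$
Choose $k=\lceil C_3\ell\rceil$, with the constant $C_3$ large enough that the coefficient of $\lambda$ on the right is at most $1/2$. Then $\lambda\le C\ell^{p^2+9p}(W+\hat\varepsilon)$.

Finally, $|\mathcal I|\le C(\hat\varepsilon+\kappa^p\lambda)$ and $\kappa^p\le C\ell^{p^2+3p}$. Letting $W\downarrow W^*(z)$ completes the proof. ∎

### C.6 Proofs of Proposition 8 and the Last Example

Both proofs use the following observation. Suppose two priors on $z+\eta\,\mathcal U$ give $\theta=+\theta_0$ and $\theta=-\theta_0$ almost surely, and their data laws are within total variation $1/4$. Under either prior, a valid interval contains both values with probability at least $1-2\alpha-1/4\ge1/4$. Hence $W^*(z)\ge\theta_0/2$.

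**Proposition 8.** The values of $h$ occupy at most $C\ell$ dyadic ranges. Choose the range $[H,2H)$ that carries the largest share of $\sum_mh(S_m^\star)^{p+1}$.

Take the cover of Appendix C.1 at scale $\delta=H/(6\ell)$, so that $r=H/2$. The cores of some color contain at least a $1/\ell$ fraction of the targets with $h\in[H,2H)$. Select these targets and their clusters. Each selected cluster has $h\ge H/2$ throughout, and $\nu(A)\le4/H^2$.

Put $x_{\max}=\eta\delta/8$, $k=\lceil4\ell\rceil$ and $\gamma=\pi k/x_{\max}$. For the selected targets, let
$$f_m(y)=\gamma^{-p-1}\cos\big(\gamma(y-z(S_m^\star))\big),$$
and let $f_m=0$ for the others.

Perturb $z$ by $\sum_Ax_A\beta_A$ with $x_A=\pi J_A/\gamma$. The $J_A$ are independent $\mathrm{Binomial}(k,1/2)$ variables, each conditioned to be even under the first prior and odd under the second. Since $0\le x_A\le x_{\max}$, the perturbation lies in $\eta\,\mathcal U$. The two priors give $\theta=\pm\theta_0$ with
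$$\theta_0=\gamma^{-p-1}\,\frac{\#\{\text{selected targets}\}}{M}\ge c\,\ell^{-2p-4}\,\frac1M\sum_mh(S^\star_m)^{p+1}.$$

The two laws of $J_A$ share all moments below order $k$. On each cluster, the data reduce to a unit-variance normal variable whose mean is proportional to $x_A$ and lies in $[0,1]$. The Hermite expansion and Cauchy–Schwarz bound the $L^1$ distance between the two mixtures by
$$\Big(\sum_{j\ge k}1/j!\Big)^{1/2}\le2^{-2\ell}.$$
There are at most $2^\ell$ clusters, so the total variation is below $1/4$. ∎

**The Last Example.** Here $1\le h_k\le2$. On $\eta\,\mathcal U$, every entry of the gradient of $\theta$ is therefore $O(1/M)$, which gives the claim about linearizations.

The set $\eta\,\mathcal U$ contains all $z=\eta x/2$ with $x\in[-1,1]^{KM}$. Each coordinate of $x$ is observed with precision at most $\sigma^{-2}$. At each target, hide the value 1 in $K-1$ coordinates and the value $y=\sigma^K/(6\sqrt M)$ in the last.

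The three rules of Appendix C.4 give $\theta=\pm(\eta/2)^Ky$ and $\mathcal D\le2My^2\sigma^{-2K}<1/16$. The total variation is $\mathbb E|\mu|\le\sqrt{\mathcal D}<1/4$, so $W^*(0)\ge c\,\sigma^K/\sqrt M$. ∎
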